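# Optimal Capacities for Online Resource Allocation with Heterogeneous Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online packing linear programs with $m$ resources and an unknown number of customers, who arrive at independent random times. Jaillet and Lu obtained a $1-O(\epsilon)$ competitive ratio with capacities proportional to $1/\epsilon^2$ when these times are identically distributed. We remove that assumption. To every finite family of known arrival distributions we attach an explicit integral $\Gamma(\epsilon)$, and we show that capacities $\Gamma(\epsilon)\ln(m/\epsilon)/\epsilon^2$ suffice. For $m\ge1/\epsilon$ this is optimal up to an absolute constant when one distribution is the slowest, and up to the number of distributions in general. In the original model, the same analysis shows that $k$ prescheduled rounds of learning need capacities $\Theta(\ln m/\epsilon^{2+1/(2^k-1)})$ when $m\ge1/\epsilon$. Hence $O(\log\log(1/\epsilon))$ rounds are as good as continuous learning.

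## 1 Introduction

Many allocation decisions must be made before demand is known. An airline sells seats over a booking period, and an advertising platform fills slots as queries come in. The seller knows how long the period lasts, but not how many customers it will bring. Different kinds of customers also tend to come at different stages, so early demand gives a biased picture of what follows.

We use the formulation of Jaillet and Lu [12]. There are $m$ resources with known capacities $b_i$, and we write $B=\min_i b_i$. There are $n$ customers. Customer $j$ has a finite set $O_j$ of options, and option $o$ has value $\pi_{jo}\ge0$ and uses $a_{ijo}\in[0,1]$ units of resource $i$. The benchmark $OPT$ is the value of

$$
\begin{array}{lll}
\max & \sum_{j,o}\pi_{jo}x_{jo}\\
s.t. & \sum_{j,o}a_{ijo}x_{jo}\le b_i, & \forall i\\
& \sum_{o}x_{jo}\le1, & \forall j\\
& x_{jo}\ge0, & \forall j,o.
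\end{array}\tag{1}
$$

The data of customer $j$ are revealed at its arrival time $t_j$, when $\mathbf x_j$ must be fixed for good. The algorithm does not know $n$ and may never exceed a capacity. It is $\rho$ competitive if its expected revenue is at least $\rho\cdot OPT$ on every instance. Our algorithm makes integral decisions, and our lower bounds also cover fractional ones.

The main result of [12] (Theorem 2 there) assumes i.i.d. arrival times with a known distribution. It gives the ratio $1-O(\epsilon)$ if $B\ge10m\ln(nq/\epsilon)/\epsilon^2$, where $q$ bounds the number of options per customer. We work under the following weaker assumptions.

**Assumption 1.** *Each customer belongs to one of $K$ groups. Arrival times are independent, and those of group $g$ have a continuous distribution function $F_g$.*

The adversary chooses the customers and their groups. The case $K=1$ is the i.i.d. model. We impose no relation among the $F_g$.

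**Assumption 2.** *The functions $F_g$ are known, and a customer's group is revealed on arrival.*

The sizes of the groups remain unknown. We need no bound on $q$ or on the values, and no non-degeneracy condition.

### 1.1 Our Techniques and Contributions

Let $F_{\min}=\min_gF_g$, $F_{\max}=\max_gF_g$, and $F_{\max}^{-1}(u)=\min\{t:F_{\max}(t)\ge u\}$. Define

$$
\varphi(u)=F_{\min}\big(F_{\max}^{-1}(u)\big),\qquad
\Gamma(\epsilon)=\int_\epsilon^1\frac{u}{\varphi(u)}\,du.\tag{2}
$$

Thus $\varphi(u)$ is the progress of the slowest group when the fastest has made progress $u$, and $\Gamma$ is an average ratio between the two.

Our main result is that a posted-price algorithm is $1-O(\epsilon)$ competitive whenever

$$B\ge\Gamma(\epsilon)\ln(m/\epsilon)/\epsilon^2.$$

Conversely, suppose that some group is the slowest at all times and that $m\ge1/\epsilon$. If $B\le\Gamma(\epsilon)\ln m/\epsilon^2$, then every algorithm loses an $\Omega(\epsilon)$ fraction of $OPT$. Without a slowest group, the threshold in this converse is divided by $K$. The table gives examples for $m\ge1/\epsilon$, with constants that may depend on $a$.

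| Arrival distributions | $\Gamma(\epsilon)$ | Order of capacity, necessary and sufficient |
|---|---|---|
| identical | $1-\epsilon$ | $\ln m/\epsilon^2$ |
| $F_g\le cF_{g'}$ for all $g,g'$ (worst case) | $c(1-\epsilon)$ | $c\ln m/\epsilon^2$ |
| $t$ and $t^a$ on $[0,1]$, $1<a<2$ | $\Theta(1)$ | $\ln m/\epsilon^2$ |
| $t$ and $t^2$ | $\ln(1/\epsilon)$ | $\ln(1/\epsilon)\ln m/\epsilon^2$ |
| $t$ and $t^a$, $a>2$ | $\Theta(\epsilon^{2-a})$ | $\ln m/\epsilon^a$ |

For the second row, Jaillet and Lu [12, Theorem 4] require $B\ge3cm\ln(nq/\epsilon)/\epsilon^3$, and they point out that their dynamic pricing does not extend to it. Their results do not cover the last three rows.

We also obtain a new result in the i.i.d. model. The two algorithms of [12] learn once and $\log_2(1/\epsilon)$ times, with capacities proportional to $\epsilon^{-3}$ and $\epsilon^{-2}$. We show that the optimal exponent for $k$ rounds is $2+1/(2^k-1)$, and that $\lceil\log_2\log_2(1/\epsilon)\rceil+1$ rounds suffice at capacity $O(\ln(m/\epsilon)/\epsilon^2)$.

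The proofs use the *labels* $u_j=F_g(t_j)$, where $g$ is the group of $j$. Labels are i.i.d. uniform, and when $j$ arrives, every customer with label below $\varphi(u_j)$ has already arrived. We simulate a price process in the order of the labels, and quote to $j$ the prices from a random moment of the part already known. That moment has the same distribution for every customer, so capacity need not be divided among groups or periods. The lower bound hides a nested chain of scarce resources and charges the algorithm once for each link.

The results have some limits. For $K=1$ with unrestricted learning, we do not improve the bound of [14] quoted below. When $m$ is much smaller than $1/\epsilon$, we do not claim that our bound is tight. The hard instances give some customers up to $2^m$ options, and the lower bound on rounds concerns schedules fixed in advance.

### 1.2 Literature Review

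Learning dual prices from the early part of a random permutation goes back to Devanur and Hayes [6], Feldman et al. [9], and Agrawal et al. [2]. The last of these also shows that capacities $\Omega(\ln m/\epsilon^2)$ are needed. Kesselheim et al. [14] attain capacity $O(\ln(2d)/\epsilon^2)$, where $d\le m$ is the column sparsity, by solving an LP at every arrival. Agrawal and Devanur [1] and Gupta and Molinaro [11] obtain near-optimal bounds through online learning. All of these assume a uniformly random order. Kesselheim et al. [13] study secretary problems under other order distributions.

The closest work in technique is that of Faw, Singla and Wang [8], which improves on Ghuge et al. [10]. Given a uniform $p$-sample of an adversarial sequence in advance, they achieve $1-O(\epsilon)$ with capacity $O(\ln(m/\epsilon)/(p\epsilon^2))$, and they show that the factor $1/p$ is necessary. Two ideas used here appear in their paper: answering a request from a random position of a simulated random-order run, and bounding the revenue on bad events through LP feasibility.

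In our setting no sample is given, and the usable information grows as decisions are made. Applying a sample-based result separately to each dyadic range of labels would add the errors linearly, which suggests $(\int_\epsilon^1du/\sqrt{\varphi(u)})^2$ in place of $\Gamma(\epsilon)$. This has the right order for $\varphi(u)=u/c$, but it is too large by a factor $\ln(1/\epsilon)$ for $\varphi(u)=u^2$. We use one weighted price process for all ranges, so the errors add in squares. Our lower bound shows that this is the correct way to combine them. Exponential prices come from [3, 7, 10], and our split into two halves is the cross-fitting device of statistics [5].

Li, Wang and Zhang [15] obtain constant regret with $O(\log\log T)$ LP solves over $T$ periods. They assume i.i.d. requests with finite support, and their policy keeps adapting between solves. Doubly exponential schedules like ours, with the corresponding exponents, are known from batched bandits [16].

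**Organization:** Section 2 presents the algorithm in an abstract model of delayed information, and Section 3 proves the lower bound. Section 4 applies both to heterogeneous customers, and Section 5 to learning in few rounds. Three elementary lemmas are proved in the appendices.

## 2 Learning With a Lag

In this section and the next, customers carry i.i.d. labels $u_j$, uniform on $(0,1)$. A *lag function* is any nondecreasing $\varphi:(0,1)\to[0,1]$ with $\varphi(u)\le u$. We define $\Gamma$ by the integral in (2), so $\Gamma(\epsilon)\in[1-\epsilon,\infty]$.

An algorithm *has lag $\varphi$* if it proposes to each customer $j$ an option that depends only on:

- the algorithm's random bits;
- the data and label of $j$;
- the data and labels of the customers $j'$ with $u_{j'}<\varphi(u_j)$.

Proposals are examined in some order and can be granted only if they fit. The analysis below holds for every order.

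Fix $0<\epsilon\le1/10$. Put $\Gamma=\Gamma(\epsilon)$, $L=\ln(m/\epsilon)$ and $\eta=100L/\epsilon$, and assume

$$B\ge10^4\,\Gamma L/\epsilon^2.\tag{3}$$

Give every customer a null option, with no value and no consumption. Let $\alpha_{ijo}=a_{ijo}/b_i\le1/B$, and call $z_{jo}=\max_i\alpha_{ijo}$ the *size* of an option. At prices $\mathbf p\ge0$, the *best option* maximizes $\pi_{jo}-\mathbf p\cdot\boldsymbol\alpha_{jo}$. For a scalar $\xi\ge0$, let $o_j(\xi)$ maximize $\pi_{jo}-\xi z_{jo}$. In both cases ties go to the smaller size, and then follow a fixed order. Let $d_j(\xi)$ be the size of $o_j(\xi)$, and let $d=\sum_jd_j$. Each $d_j$ is a nonincreasing right-continuous step function that vanishes for large $\xi$.

Define $s_0=\varphi(2\epsilon)/4$ and

$$
\psi(s)=\int_{2\epsilon}^1\frac{4}{\varphi(u)}\,\mathbf 1\Big\{\frac{\varphi(u)}4\le s\le\frac{\varphi(u)}2\Big\}\,du,\qquad
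\kappa(s)=\frac{\eta\psi(s)}B,\qquad T=\int\frac{\psi}{1-\kappa}.
$$

The function $\psi$ vanishes outside $[s_0,1/2]$, and integrals without limits are over that interval. The following estimates are proved in Appendix A.

**Lemma 1.** *We have $\int\psi=1-2\epsilon$, $\eta/B\le\epsilon/90$, $\kappa\le1/50$, $T\le1-1.9\epsilon$, and $s_0B\ge3750L$.*

We run two copies of the procedure below, each owning half of every capacity. A fair coin makes each customer a *buyer* in one copy and a *trainer* in the other. Within a copy, the *virtual time* of $j$ is $v_j=u_j/2$ for a trainer and $v_j=(1+u_j)/2$ for a buyer. The $v_j$ are i.i.d. uniform on $(0,1)$.

---
**Algorithm 1** Lagged Pricing Algorithm (LPA), one copy

1. Let $\lambda$ be the least $\xi\ge0$ with $\sum_{j:v_j<s_0}d_j(\xi)\le s_0/4$.
2. Simulate weights $w_i(s)$ for $s\in[s_0,1/2]$, starting from $1$. Set
$$p_i(s)=\frac{\lambda\,w_i(s-)}{m(1-\kappa(s))},$$
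and let $\pi_j(s)$ and $\boldsymbol\alpha_j(s)$ be the value and consumption of the best option of $j$ at $\mathbf p(s)$. Between virtual arrivals, $w_i'=-\eta\psi w_i/(1-\kappa)$. At $s=v_j$, divide each $w_i$ by $1-\eta\psi(s)\alpha_{ij}(s)$.
3. Reject buyer $j$ if $u_j\le2\epsilon$. Otherwise draw $\sigma_j$ uniformly from $[\varphi(u_j)/4,\varphi(u_j)/2]$ and propose the best option at $\mathbf p(\sigma_j)$. Grant it if it fits in this copy's capacities.
---

The vector $\mathbf p(\sigma_j)$ depends only on trainers with $v_{j'}<\sigma_j$, and these satisfy $u_{j'}<\varphi(u_j)$. So LPA has lag $\varphi$, provided the simulation is advanced only as far as needed.

Fix one copy. Let $W$ be the total value of its proposals and $Z_i$ their total normalized use of resource $i$, granted or not. Let $\mathcal F_s$ record the customers with $v_j\le s$ and their virtual times, and write $\mathbb E_0=\mathbb E[\,\cdot\mid\mathcal F_{s_0}]$. With $J(s)=\{j:v_j\ge s\}$, put

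$$
\mathbf C(s)=\frac1{1-s}\sum_{j\in J(s)}\boldsymbol\alpha_j(s),\qquad
V(s)=\frac1{1-s}\sum_{j\in J(s)}\pi_j(s).
$$

We use four standard facts.

**(F1)** A uniform time has hazard rate $1/(1-s)$. So for bounded predictable processes $f_j$, the compensation formula [4] gives
$$\mathbb E_0\sum_{j:\,s_0\le v_j\le1/2}f_j(v_j)=\mathbb E_0\int\frac1{1-s}\sum_{j\in J(s)}f_j(s)\,ds.$$

**(F2)** For fixed $s\le1/2$, given $\mathcal F_s$, the members of $J(s)$ are buyers independently, each with probability $1/(2(1-s))$.

**(F3)** Given $\mathcal F_{1/2}$, the buyers' labels are independent and uniform. So each buyer is independently rejected with probability $2\epsilon$, and otherwise draws $\sigma_j$ according to the sub-probability density $\psi$.

**(F4)** If $Y$ is a sum of independent variables in $[0,y]$ and $\eta y\le1$, then $\mathbb Ee^{\eta Y}\le\exp((1+\eta y)\eta\,\mathbb EY)$. This follows from $e^x\le1+x+x^2$ on $[0,1]$.

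Step 1 only needs to find a rough price scale. The next lemma, proved in Appendix A, says that it does.

**Lemma 2.** *The event $\mathcal E=\{d(\lambda)\le1/2,\ \lambda\le8\,OPT\}$ lies in $\mathcal F_{s_0}$ and has probability at least $1-\epsilon/100$.*

Both revenue and feasibility will follow from one inequality for the weights.

**Lemma 3.** *Let $\Phi(s)=(\lambda/m)\sum_iw_i(s)$. Then*
$$\mathbb E_0\Phi(1/2)-\lambda\le\eta\,\mathbb E_0\int\psi\,\big(\mathbf p\cdot\mathbf C-\|\mathbf p\|_1\big).$$

*Proof.* The process $\Phi$ starts at $\lambda$ and decreases at rate $\eta\psi\|\mathbf p\|_1$ between jumps. Since $\eta\psi\alpha_{ij}\le\kappa$, its jump at $s=v_j$ is
$$\frac\lambda m\sum_iw_i(s-)\frac{\eta\psi\alpha_{ij}}{1-\eta\psi\alpha_{ij}}\le\eta\psi\,\mathbf p\cdot\boldsymbol\alpha_j.$$
The weights are at most $2^n$, so (F1) applies and gives the claim. □

We first show that the proposals are valuable.

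**Lemma 4.** $\mathbb E[W\mathbf 1_{\mathcal E}]\ge(1/2-1.1\epsilon)OPT$.

*Proof.* By (F3) and then (F2),
$$\mathbb E[W\mathbf 1_{\mathcal E}]=\tfrac12\,\mathbb E\Big[\mathbf 1_{\mathcal E}\int\psi V\Big].\tag{4}$$

Fix an optimal solution $\mathbf x^*$ of (1). Define $\mathbf C^*(s)$ and $V^*(s)$ like $\mathbf C(s)$ and $V(s)$, but with the decisions $\mathbf x^*_j$. Then $\mathbb EV^*(s)=OPT$, $V^*(s)\le2\,OPT$, and $\mathbb EC_i^*(s)\le1$.

Let $\rho(s)=\max\{1,\|\mathbf C^*(s)\|_\infty\}$. At prices $\mathbf p(s)$, the best option of $j$ is at least as good as the mixture $\mathbf x_j^*/\rho(s)$. Summing over $J(s)$ gives
$$V-\mathbf p\cdot\mathbf C\ge(V^*-\mathbf p\cdot\mathbf C^*)/\rho\ge V^*/\rho-\|\mathbf p\|_1.$$
Lemma 3 and $\Phi\ge0$ now yield
$$\mathbb E_0\int\psi V\ge\mathbb E_0\int\psi V^*/\rho-\lambda/\eta.\tag{5}$$

Each $C_i^*(s)$ is a sum of independent variables in $[0,2/B]$. By (F4), $\mathbb Ee^{\eta(\rho(s)-1)}\le2m\,e^{2\eta^2/B}$. Jensen's inequality then gives
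$$\mathbb E[\rho(s)-1]\le\ln(2m)/\eta+2\eta/B\le\epsilon/30.$$

Also $\mathbf 1_{\mathcal E}V^*/\rho\ge V^*-2\,OPT\,(\mathbf 1_{\mathcal E^c}+\rho-1)$. Multiply (5) by $\mathbf 1_{\mathcal E}$, take expectations, and use Lemma 2:
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int\psi V\Big]\ge\Big(1-2\epsilon-\frac{\epsilon}{50}-\frac{\epsilon}{15}-\frac8\eta\Big)OPT\ge(1-2.2\epsilon)OPT.$$
Together with (4), this proves the lemma. □

Next we bound the resources that the proposals use.

**Lemma 5.** *On $\mathcal E\cap\{\lambda>0\}$ there is a random variable $\Xi\ge0$ with $\mathbb E_0e^{\Xi}\le5m^2\eta$ such that $Z_i\le1/2-0.9\epsilon+4\Xi/\eta$ for all $i$.*

*Proof.* Write $w_i=w_i(1/2)$ and $\Lambda_i=\int\psi C_i$. We relate $\Lambda_i$ to $w_i$, then bound $w_i$, and finally relate $Z_i$ to $\Lambda_i$.

Consider the bounded process
$$M_i(s)=\exp\Big(\eta\int_{s_0}^s\psi C_i\Big)\prod_{j:\,s_0\le v_j\le s}\big(1-\eta\psi(v_j)\alpha_{ij}(v_j)\big).$$
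It grows at rate $M_i\eta\psi C_i$ and falls by $M_i(s-)\eta\psi\alpha_{ij}$ at $s=v_j$. By (F1), $M_i:=M_i(1/2)$ satisfies $\mathbb E_0M_i=1$. The update rule for the weights gives
$$\eta\Lambda_i=\eta T+\ln w_i+\ln M_i.\tag{6}$$

To bound the weights, let $o$ be the best option of $j$ at $\mathbf p=\mathbf p(s)$, and let $o'=o_j(\lambda)$. Their definitions give
$$\mathbf p\cdot(\boldsymbol\alpha_{jo}-\boldsymbol\alpha_{jo'})\le\pi_{jo}-\pi_{jo'}\le\lambda(z_{jo}-z_{jo'}).$$
Hence $\mathbf p\cdot\boldsymbol\alpha_j(s)\le\|\mathbf p\|_1d_j(\lambda)+\lambda\|\boldsymbol\alpha_j(s)\|_1$. Sum over $J(s)$ and use $d(\lambda)\le1/2\le1-s$ to get
$$\mathbf p\cdot\mathbf C-\|\mathbf p\|_1\le\lambda\|\mathbf C\|_1.$$

Let $\bar w=m^{-1}\sum_i\mathbb E_0w_i$. By Lemma 3, (6), Jensen's inequality and $T\le1$,
$$\bar w\le1+\eta\sum_i\mathbb E_0\Lambda_i\le1+m\eta+m\ln\bar w.$$
Since $\ln\bar w\le\bar w/(2m)+\ln(2m)-1$ and $\ln(2m)\le\eta$, it follows that $\bar w\le4m\eta$.

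It remains to pass to the buyers. Put $\theta=1+\eta/B$ and
$$X_i=\mathbb E[Z_i\mid\mathcal F_{1/2}]=\int\psi(s)\sum_{j\text{ buyer}}\alpha_{ij}(s)\,ds.$$
By (F3) and (F4), $\mathbb E_0\exp(\eta Z_i-\theta\eta X_i)\le1$. By (F2) and (F4), the variable
$$\zeta_i(s)=\eta\sum_{j\text{ buyer}}\alpha_{ij}(s)-\theta\eta C_i(s)/2$$
satisfies $\mathbb E_0e^{\zeta_i(s)}\le1$ for each $s$. Convexity gives $\exp(\int\psi\zeta_i)\le2\epsilon+\int\psi e^{\zeta_i}$. Therefore $\mathbb E_0\exp(\eta X_i-\theta\eta\Lambda_i/2)\le1$.

Let $\Xi$ be the largest of $0$ and the $4m$ quantities
$$\ln w_i,\qquad\ln M_i,\qquad\eta Z_i-\theta\eta X_i,\qquad\eta X_i-\theta\eta\Lambda_i/2.$$
Then $\mathbb E_0e^\Xi\le1+3m+4m^2\eta\le5m^2\eta$. By (6), $\Lambda_i\le T+2\Xi/\eta$, and so
$$Z_i\le\theta X_i+\Xi/\eta\le\theta^2T/2+(\theta^2+\theta+1)\Xi/\eta.$$
Lemma 1 gives $\theta^2\le1+\epsilon/40$. Hence $\theta^2T\le1-1.8\epsilon$ and $\theta^2+\theta+1\le4$. □

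Revenue may be correlated with overflow, so a bound on the probability of overflow would not be enough. We bound the revenue on that event directly.

**Lemma 6.** $\mathbb E\big[W\,\mathbf 1_{\mathcal E}\,\mathbf 1\{\max_iZ_i>1/2\}\big]\le\epsilon\,OPT/100$.

*Proof.* Condition on $\mathcal F_{s_0}$ and suppose $\mathcal E$ holds. If $\lambda=0$, every proposal is $o_j(0)$, so $Z_i\le d(0)\le1/2$.

Suppose $\lambda>0$. Dividing the proposals by $\max\{1,\max_iZ_i\}$ gives a feasible solution of (1). By Lemma 5,
$$W\le(1+\Xi)OPT\le2e^{\Xi/2}OPT.$$
If some $Z_i>1/2$, then $\Xi>0.225\epsilon\eta>22L$, and so $W\le2e^{\Xi-11L}OPT$. The conditional expectation is therefore at most $10m^2\eta e^{-11L}OPT$. Using $L\le m/\epsilon$ and $e^L=m/\epsilon\ge10$, this is at most $1000\epsilon\,(m/\epsilon)^{-8}OPT\le\epsilon\,OPT/100$. □

We can now prove the guarantee.

**Theorem 1.** *Let $\varphi$ be any lag function and $0<\epsilon\le1/10$. If $B\ge10^4\,\Gamma(\epsilon)\ln(m/\epsilon)/\epsilon^2$, then LPA is $1-3\epsilon$ competitive.*

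*Proof.* A copy grants all its proposals when $\max_iZ_i\le1/2$. By Lemmas 4 and 6, it earns at least $(1/2-1.11\epsilon)OPT$ in expectation. The two copies serve disjoint sets of customers from separate halves of the capacities, so their revenues add. □

Since $\Gamma$ is nonincreasing, running LPA with parameter $100\epsilon$ gives the ratio $1-300\epsilon$ whenever $B\ge\Gamma(\epsilon)\ln(m/\epsilon)/\epsilon^2$ and $\epsilon\le10^{-3}$.

## 3 A Matching Lower Bound

Throughout this section, we assume
$$\epsilon\le2^{-80},\qquad m\ge1/\epsilon,\qquad0<B\le\Gamma(\epsilon)\ln m/\epsilon^2.\tag{7}$$

The hard instance has *regular* customers, whose columns are random, and *flexible* customers, whose data are fixed. Each flexible customer has a *threshold* $h$.

Call an algorithm *$\varphi$-blind* if it has the following property. Whenever a flexible customer with threshold $h$ has label at most $h$, the option proposed to it depends on the regular columns only through those with label at most $\varphi(h)$. The customer receives that option or nothing. The algorithm may know $n$, all labels, and the distribution of the instance. Every algorithm with lag $\varphi$ is $\varphi$-blind. We treat a fractional proposal as a random one, which preserves the expectations below.

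We make two simplifications. First, raising $\varphi$ only helps the algorithm. Replacing $\varphi(u)$ by $\max\{\varphi(u),\nu u\}$ for a small $\nu>0$, we may assume by monotone convergence that $\varphi>0$, $\Gamma=\Gamma(\epsilon)<\infty$, and $B\le2\Gamma\ell/\epsilon^2$, where $\ell=\log_2m\ge80$. Second, scaling all $a_{ijo}$ and $b_i$ down turns a hard instance into one with smaller capacities. So we may take $B=\lceil2\Gamma\ell/\epsilon^2\rceil$.

The parameters of the instance come from the next lemma, proved in Appendix B.

**Lemma 7.** *There are powers of two $h_1<\dots<h_R\le1/32$, integers $B/2\ge D_1>\dots>D_R>0$, and integers $\beta_r\ge16$ with $\sum_r\beta_r\le\ell$, such that*
$$\sum_rh_rD_r\ge\frac{\epsilon B}{40000}\qquad\text{and}\qquad\varphi(h_r)D_r^2\le\frac{\beta_rB}{400}\quad\forall r.$$

Put $D_{R+1}=0$, $m_R=1$ and $m_{r-1}=2^{\beta_r}m_r$, so that $m_0\le m$. All capacities equal $B$, and only a fixed set $N_0$ of $m_0$ resources is used. Choose uniformly at random a chain
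$$N_0\supset N_1\supset\dots\supset N_R=\{i^*\},\qquad|N_r|=m_r.$$
The *level* of resource $i$ is the largest $r$ with $i\in N_r$. Every option has value $1$. The customers are as follows.

- There are $2B$ regular customers, each with one option. Independently for each resource of level $r$, a uniformly random set of exactly $B-D_{r+1}$ of them uses one unit of it. The others do not use it.
- For $r=1,\dots,R$, there are $D_r-D_{r+1}$ flexible customers of type $r$, with threshold $h_r$. Such a customer has one option for each $A\subset N_0$ with $|A|=m_r$. This option *spares* $A$ and uses one unit of every resource in $N_0\setminus A$.

Offline, every customer can be served by letting type $r$ spare $N_r$. Online, each failure to spare $i^*$ has a cost.

**Lemma 8.** *We have $OPT=2B+D_1$. If a feasible solution assigns a fraction $y_j$ of flexible customer $j$ to options that spare $i^*$, then its value is at most $OPT-\sum_j(1-y_j)$.*

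*Proof.* When each type $r$ spares $N_r$, flexible customers put load $D_{r+1}$ on a resource of level $r$. So all customers fit.

Now let $x_j$ be the fraction of flexible customer $j$ that a feasible solution serves. These customers use $\sum_j(x_j-y_j)$ units of $i^*$. Exactly $B$ regular customers need $i^*$, so at least that amount of them goes unserved. Adding the direct loss $\sum_j(1-x_j)$ gives the claim. □

An early flexible customer has seen too little to locate $i^*$.

**Lemma 9.** *Given that a type-$r$ customer has label at most $h_r$, a $\varphi$-blind algorithm proposes an option sparing $i^*$ with probability at most $1/2$.*

*Proof.* Let $U$ be the set of regular customers with label at most $\varphi(h_r)$. Then $\mathbb E|U|=2B\varphi(h_r)\le B/16$, so $\Pr(|U|>B/4)\le1/4$.

Fix the labels and the algorithm's random bits, and suppose $|U|\le B/4$. The spared set $A$ is then a function of the matrix $Y$ formed by the columns in $U$. We take $A=\emptyset$ for a rejection. Let $i'$ be a uniformly random resource of level $r-1$. Then
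$$\Pr(i'\in A)\le\frac{m_r}{m_{r-1}-m_r}\le2^{1-\beta_r}.\tag{8}$$

Let $\mu$ and $\mu'$ be the laws of $(Y,i^*)$ and $(Y,i')$. Let $P_N$ be the law of $|U|$ draws without replacement from $2B$ bits, of which $N$ are ones. By symmetry, both $\mu$ and $\mu'$ can be generated from the same distribution of an ordered pair of resources and the levels of all other resources. Given these, the rows of $Y$ are independent, and we output $Y$ with the first resource of the pair. The rows of the pair have laws $(P_B,P_{B-D_r})$ under $\mu$, and the reverse under $\mu'$. All other rows have the same laws in both cases. By data processing and the chain rule,
$$KL(\mu\|\mu')\le KL(P_B\|P_{B-D_r})+KL(P_{B-D_r}\|P_B).$$

After any history of at most $B/4$ draws, the probability that the next bit is one lies in $[1/8,4/7]$ under both urns. The two probabilities differ by at most $4D_r/(7B)$. The divergence between Bernoulli laws with means $x$ and $x'$ is at most $(x-x')^2/(x'(1-x'))$. So each draw contributes at most $3D_r^2/B^2$, and
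$$KL(\mu\|\mu')\le6|U|D_r^2/B^2.$$

For any event $E$, data processing gives $\mu(E)\ln(1/\mu'(E))\le KL(\mu\|\mu')+\ln2$. Apply this to the event that the output resource lies in $A$, and use (8). Averaging over the labels and the random bits, Lemma 7 gives
$$\Pr(i^*\in A)\le\frac14+\frac{12\varphi(h_r)D_r^2/B+\ln2}{(\beta_r-1)\ln2}\le\frac14+\frac{0.03\beta_r+\ln2}{(\beta_r-1)\ln2}\le\frac12.$$
□

Summing over the types gives the lower bound.

**Theorem 2.** *Under (7), there is a distribution over instances with capacities $B$ on which every $\varphi$-blind algorithm earns at most $(1-10^{-6}\epsilon)OPT$ in expectation. In particular, no algorithm with lag $\varphi$ has a better competitive ratio.*

*Proof.* Put $h_0=0$. By Lemmas 7, 8 and 9, the expected loss is at least
$$\frac12\sum_rh_r(D_r-D_{r+1})=\frac12\sum_rD_r(h_r-h_{r-1})\ge\frac14\sum_rh_rD_r\ge\frac{\epsilon B}{160000}.$$
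The value $OPT$ is the same in every realization and is at most $5B/2$. □

## 4 Heterogeneous Customers

We return to Assumptions 1 and 2, with $\varphi$ given by (2). This is a lag function. Since each $F_g$ is continuous, the labels $u_j=F_g(t_j)$ are i.i.d. uniform, and the algorithm can compute them. The next lemma shows that LPA can be run online.

**Lemma 10.** *If $u_{j'}<\varphi(u_j)$, then $t_{j'}<t_j$.*

*Proof.* Since $F_{\max}(t_j)\ge u_j$, we have $t_j\ge F_{\max}^{-1}(u_j)$, and so $F_{\min}(t_j)\ge\varphi(u_j)$. If $j'$ is in group $g'$, then $F_{g'}(t_{j'})=u_{j'}<F_{\min}(t_j)\le F_{g'}(t_j)$. □

This leads to our main theorem.

**Theorem 3.** *Let $F_1,\dots,F_K$ be any continuous arrival distributions, and define $\Gamma$ by (2).*

*(a) If $0<\epsilon\le1/10$ and $B\ge10^4\,\Gamma(\epsilon)\ln(m/\epsilon)/\epsilon^2$, then LPA is $1-3\epsilon$ competitive.*

*(b) If $\epsilon\le2^{-80}$, $m\ge1/\epsilon$ and $B\le\Gamma(\epsilon)\ln m/(K\epsilon^2)$, then no online algorithm is better than $1-10^{-6}\epsilon$ competitive, even if it knows $n$. If $F_{\min}$ is one of the $F_g$, the factor $K$ can be dropped.*

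*Proof.* Part (a) follows from Lemma 10 and Theorem 1.

For (b), let $\varphi_g(u)=F_g(F_{\max}^{-1}(u))$. This is a lag function, and we write $\Gamma_g$ for its integral. Since $\varphi=\min_g\varphi_g$, we have $\Gamma\le\sum_g\Gamma_g$. Choose $g$ with $\Gamma_g(\epsilon)\ge\Gamma(\epsilon)/K$. If some $F_g$ equals $F_{\min}$, choose that group, for which $\Gamma_g=\Gamma$.

Take the instance of Theorem 2 for $\varphi_g$, and put the regular customers in group $g$. Put each flexible customer with threshold $h$ in a group whose distribution function equals $h$ at time $F_{\max}^{-1}(h)$. If its label is at most $h$, then almost surely it arrives by that time. Every regular customer seen by then has label at most $\varphi_g(h)$. Arrival times are almost surely determined by the labels, so every online algorithm is $\varphi_g$-blind. Theorem 2 now applies. □

The two parts determine the best competitive ratio.

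**Corollary 1.** *Suppose $F_{\min}$ is one of the $F_g$, and let $\epsilon^*=\inf\{\epsilon\in(0,1):\Gamma(\epsilon)\ln m/\epsilon^2\le B\}$. If $1/m<\epsilon^*\le2^{-80}$, then the optimal competitive ratio lies between $1-600\epsilon^*$ and $1-10^{-6}\epsilon^*$.*

*Proof.* Apply (b) with $\epsilon\uparrow\epsilon^*$. Apply (a) with $\epsilon=200\epsilon^*$. Its hypothesis holds because $\ln(m/\epsilon)\le2\ln m$, $\Gamma$ is nonincreasing, and $\Gamma(\sqrt2\epsilon^*)\ln m/(2(\epsilon^*)^2)\le B$. □

If $F_g\le cF_{g'}$ for all $g,g'$, then $\varphi(u)\ge u/c$, with equality for the uniform distributions on $[0,1]$ and $[0,c]$. For the distribution functions $t$ and $t^a$ with $a\ge1$, we have $\varphi(u)=u^a$. Integrating gives the table in Section 1.1.

## 5 Learning in Few Rounds

Now let $K=1$, with arrival distribution $F$. A *$k$-round algorithm* fixes $0<\tau_1<\dots<\tau_k<1$ in advance. At each time $F^{-1}(\tau_r)$, it computes a randomized decision rule from everything seen so far. Until the next round, each customer is proposed the option that this rule selects from the customer's own data and arrival time. The proposal is granted if it fits. Before the first round, a rule fixed in advance is used.

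Put $\tau_0=0$ and $\tau_{k+1}=1$. Such an algorithm has lag
$$\varphi(u)=\tau_r\quad\text{for }\tau_r<u\le\tau_{r+1}.$$
For this $\varphi$, LPA is itself a $k$-round algorithm. In round $r$ it advances the simulation to $\tau_r/2$, and it then draws price vectors from fixed distributions until the next round. It remains to optimize the schedule.

**Lemma 11.** *Let $\epsilon\le1/10$ and $\gamma=\epsilon^{-1/(2^k-1)}$. Every $k$-round schedule has $\Gamma(\epsilon)\ge\gamma/4$, and some schedule has $\Gamma(\epsilon)\le2\gamma$.*

*Proof.* For the second claim, take $\tau_{k+1-r}=2^{-r}\gamma^{-(2^r-1)}$ for $r=0,\dots,k$. Then $\tau_1=2^{-k}\epsilon$, and
$$\Gamma(\epsilon)\le\sum_{r=1}^k\frac{\tau_{r+1}^2}{2\tau_r}=\sum_{r=1}^k2^{1-r}\gamma\le2\gamma.$$

For the first claim, we may assume $\tau_1\le\epsilon$, since otherwise $\Gamma(\epsilon)=\infty$. Let $y_r=\max\{\tau_r,\epsilon\}$ and $Q=2\Gamma(\epsilon)+1\le4\Gamma(\epsilon)$. Integrating over $(y_r,y_{r+1})$ gives $\Gamma(\epsilon)\ge(y_{r+1}^2-y_r^2)/(2y_r)$. Hence $(y_{r+1}/Q)^2\le y_r/Q$. Iterating from $y_1=\epsilon$ to $y_{k+1}=1$ gives $Q^{-2^k}\le\epsilon/Q$, that is, $Q\ge\gamma$. □

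Theorems 1 and 2 now give the trade-off between rounds and capacity.

**Theorem 4.** *Suppose arrival times are i.i.d., and let $k\ge1$.*

*(a) If $0<\epsilon\le1/10$ and $B\ge2\cdot10^4\ln(m/\epsilon)/\epsilon^{2+1/(2^k-1)}$, then some $k$-round algorithm is $1-3\epsilon$ competitive.*

*(b) If $\epsilon\le2^{-80}$, $m\ge1/\epsilon$ and $B\le\ln m/(4\epsilon^{2+1/(2^k-1)})$, then no $k$-round algorithm is better than $1-10^{-6}\epsilon$ competitive.*

So the exponent $3$ of one-time learning in [12] cannot be improved in general, while a second round lowers it to $7/3$. For $k=\lceil\log_2\log_2(1/\epsilon)\rceil+1$ we have $\gamma\le2$, and capacity $4\cdot10^4\ln(m/\epsilon)/\epsilon^2$ suffices.

## A Omitted Proofs in Section 2

**Lemma 1.** *We have $\int\psi=1-2\epsilon$, $\eta/B\le\epsilon/90$, $\kappa\le1/50$, $T\le1-1.9\epsilon$, and $s_0B\ge3750L$.*

*Proof.* By (3), $\eta/B\le\epsilon/(100\Gamma)\le\epsilon/90$. Also
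$$\Gamma\ge\int_\epsilon^{2\epsilon}\frac{u\,du}{\varphi(2\epsilon)}=\frac{3\epsilon^2}{2\varphi(2\epsilon)}.$$
So $s_0\ge3\epsilon^2/(8\Gamma)$ and $s_0B\ge3750L$.

Write $\psi=\int_{2\epsilon}^1\psi_u\,du$, where $\psi_u$ is a uniform probability density of height $4/\varphi(u)$. Then $\int\psi=1-2\epsilon$. Moreover $\psi\le\int_{2\epsilon}^14\,du/\varphi(u)\le2\Gamma/\epsilon$, which gives $\kappa\le1/50$.

Since $\int\psi_u\psi_{u'}\le4/\varphi(\max\{u,u'\})$, we have
$$\int\psi^2\le8\int_{2\epsilon}^1\frac{u}{\varphi(u)}\,du\le8\Gamma.$$
Thus $\int\psi\kappa\le0.08\epsilon$, and $T\le1-2\epsilon+(50/49)(0.08\epsilon)\le1-1.9\epsilon$. □

**Lemma 2.** *The event $\mathcal E=\{d(\lambda)\le1/2,\ \lambda\le8\,OPT\}$ lies in $\mathcal F_{s_0}$ and has probability at least $1-\epsilon/100$.*

*Proof.* The instance is fixed and $\lambda$ is $\mathcal F_{s_0}$-measurable, so $\mathcal E\in\mathcal F_{s_0}$. For fixed $\xi$, the sum $\hat d(\xi)=\sum_{j:v_j<s_0}d_j(\xi)$ has independent terms in $[0,1/B]$ and mean $s_0d(\xi)$. Let $\xi_1$ and $\xi_2$ be the least values of $\xi\ge0$ with $d(\xi)\le1/2$ and $d(\xi)\le1/8$, respectively.

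If $\lambda<\xi_1$, then $\hat d(\xi_1-)\le s_0/4$, although its mean exceeds $s_0/2$. By Chernoff's bound this has probability at most $e^{-s_0B/16}$. If $\lambda>\xi_2$, then $\hat d(\xi_2)>s_0/4$, although its mean is at most $s_0/8$. This has probability at most $e^{-s_0B/24}$. By Lemma 1, the two probabilities sum to at most $\epsilon/100$.

It remains to show that $\xi_2\le8\,OPT$. For $0\le\xi<\xi_2$, assign each customer a fraction $1/\max\{1,d(\xi)\}$ of the option $o_j(\xi)$. This is feasible for (1). Each $o_j(\xi)$ is at least as good as the null option, so its value is at least $\xi d_j(\xi)$. Hence $OPT\ge\xi\min\{1,d(\xi)\}\ge\xi/8$. □

## B Omitted Proof in Section 3

**Lemma 7.** *There are powers of two $h_1<\dots<h_R\le1/32$, integers $B/2\ge D_1>\dots>D_R>0$, and integers $\beta_r\ge16$ with $\sum_r\beta_r\le\ell$, such that $\sum_rh_rD_r\ge\epsilon B/40000$ and $\varphi(h_r)D_r^2\le\beta_rB/400$ for all $r$.*

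*Proof.* Our choice of $B$ satisfies $1/\epsilon^2\le B\le3\Gamma\ell/\epsilon^2$. Consider the powers of two $h\in(\epsilon/2,1/32]$. There are at most $\ell$ of them, and the smallest is at most $\epsilon$. Put $f(h)=h^2/\varphi(h)$. Since $\varphi$ is nondecreasing,
$$\int_h^{2h}\frac{u\,du}{\varphi(u)}\le\frac32f(h),\qquad\int_{1/32}^1\frac{u\,du}{\varphi(u)}\le512f(1/32).$$
Therefore $\Gamma\le512\sum_hf(h)$.

Select the $\lfloor\ell/40\rfloor\ge\ell/80$ values of $h$ with the largest $f(h)$, or all of them if there are fewer. Let $S$ be the sum of $f$ over the selected values, so that $S\ge\Gamma/40960$. With $\delta=10^{-4}$, define for each selected $h$
$$\omega(h)=f(h)/S,\qquad\beta(h)=16+\lfloor\ell\omega(h)/2\rfloor,\qquad D(h)=\lfloor\delta\epsilon B\omega(h)/h\rfloor.$$
Then $\sum_h\beta(h)\le0.9\ell$ and $D(h)\le2\delta B\le B/2$. Furthermore,
$$\frac{\varphi(h)D(h)^2}{B}\le\frac{\delta^2\epsilon^2B\,\omega(h)}{S}\le122880\,\delta^2\ell\,\omega(h)\le\frac{\beta(h)}{400},$$
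and
$$\sum_hhD(h)\ge\delta\epsilon B-\frac1{16}\ge\frac{\delta\epsilon B}2.$$

Finally, keep a selected $h$ only if $D(h)>0$ and $D(h)>D(h')$ for every selected $h'>h$. Along the kept values, $D$ is strictly decreasing. Charge each selected $h$ with $D(h)>0$ to the largest maximizer $h'$ of $D$ among the selected values that are at least $h$. This $h'$ is kept, and $D(h')\ge D(h)$. The values charged to $h'$ are distinct powers of two not exceeding $h'$, so they sum to at most $2h'$. The kept values therefore retain at least half of $\sum_hhD(h)$, which proves the lemma. □
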